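# Gating Weighs Slots, Not Tasks: Gated Linear Attention on Shuffled Multitask Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated linear attention (GLA) implements weighted preconditioned gradient descent in context. With a delimiter after each task, it can give every task of a multitask prompt its optimal weight. This guarantee assumes that the tasks always appear in the same order. We ask what remains when the $K$ task blocks are shuffled together with their delimiters. For uncorrelated context tasks, we show that the advantage of one-layer GLA over linear attention is multiplied by exactly $(H_K-1)/(K-1)$, where $H_K$ is the harmonic number. Layers of any width with arbitrary token-dependent gates obey the same bound relative to the Bayes risk. For states that are affine in the labels, we prove two further results. First, if the tasks recur at random, the risk stays bounded away from the optimum however long the prompt is. Second, even with an arbitrary nonlinear readout and unlimited precision, keeping a constant fraction of the advantage can require $\Omega(Kd)$ state entries in dimension $d$. In contrast, $2d$ entries give the optimal weighting in every order if blocks are enclosed in matching delimiters, or if the gate is replaced by a delta-rule transition.

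## 1 Introduction

Recurrent models such as Mamba (Gu & Dao, 2023) and the GLA Transformer (Yang et al., 2024) summarize their context in a state of fixed size. Given tokens $z_i$ with query, key and value embeddings $q_i,k_i,v_i$, they compute

$$S_i=G(z_i)\odot S_{i-1}+v_ik_i^\top,\qquad o_i=S_iq_i,\qquad S_0=0. \tag{GLA}$$

Li et al. (2025) explained the gate $G$ through in-context regression. They showed that one layer implements weighted preconditioned gradient descent (WPGD),

$$\hat y=x^\top P\sum_i\omega_i\,x_iy_i,$$

where $\omega_i$ is formed from the gates of the tokens that follow example $i$. Their prompts contain $K$ blocks of examples, each drawn from its own task and closed by its own delimiter. On these prompts, vector-valued gating attains the optimal WPGD risk and improves on linear attention.

In that model, task $k$ always occupies slot $k$. A layer that recognizes a relevant task by its delimiter is therefore indistinguishable from one that memorizes where the task sits. This raises the question:

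> *How much of the benefit of gating survives when the tasks, with their delimiters, arrive in random order?*

Shuffling removes no information, since each block still carries its delimiter. But gates commute. An example is affected by the set of delimiters after it, and this set does not say which of them closed its own block. This order-blindness is known qualitatively (Muca Cirone et al., 2024). We determine its statistical cost.

**Contributions:**

⋄ **A harmonic law (§3):** Shuffling multiplies the benefit of gating by exactly $\rho_K=(H_K-1)/(K-1)$. No token-dependent gates, keys or values, at any width, recover more than a fraction $\rho_K$ of the Bayes value of the delimiters under a linear readout.

⋄ **Recurring tasks (§4):** When each task appears many times, WPGD is consistent and GLA is not. The best retained fraction is $(\ln K+O(1))/K$, and it is exactly $1/2$ for two tasks.

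⋄ **Nonlinear readouts (§5):** Our main technical result allows any decoder. With balanced relevances, $m$ linear measurements of the state retain a fraction $O\big(\frac mK\log\frac{4K}m\big)$, and this is tight. The same upper bound holds for a whole state of $md$ entries.

⋄ **Remedies (§6):** Matching delimiters, a delta-rule transition, or a second layer each restore optimal weighting with $O(d)$ state entries.

## 2 Problem setup

*Notations.* We write $[K]=\{1,\dots,K\}$, $H_K=\sum_{s\le K}1/s$, and $\odot$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $w\in\mathbb R^K$ and a multiset $\mathcal T$ of indices, $w(\mathcal T)=\sum_{k\in\mathcal T}w_k$. For a permutation $\pi$, $w_\pi=(w_{\pi(t)})_{t\le K}$.

**Definition 1 (Shuffled multitask prompt).** Let $K\ge2$. The context tasks $\beta_1,\dots,\beta_K$ and the query task $\beta$ are jointly Gaussian. Each has law $\mathcal N(0,I_d)$, with $\mathbb E[\beta_k\beta_l^\top]=R_{kl}I$ and $\mathbb E[\beta_k\beta^\top]=r_kI$. Let $\pi$ be an independent uniform permutation of $[K]$. Slot $t$ holds $\bar n$ examples

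$$\mathbf y_t=X_t\beta_{\pi(t)}+\xi_t,$$

followed by the delimiter $d_{\pi(t)}$. The last token is the query $x$, whose label is $y=x^\top\beta+\xi$. All features are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and all noise variables are i.i.d. $\mathcal N(0,\sigma^2)$.

Tokens have the form $z_i=(x_i,y_i,c_i)$, where $c_i$ is a contextual feature. Examples have $c_i=\bar c_0$, the query is $(x,0,\bar c_0)$, and $d_k=(0,0,\bar c_k)$. The vectors $\bar c_0,\dots,\bar c_K$ are linearly independent. Fixing $\pi$ gives the prompt of Li et al. (2025, §5.1) with equal block lengths.

The risk of a predictor is $\mathcal L(f)=\mathbb E(y-f)^2$. We set

$$M=\operatorname{tr}\Sigma+\sigma^2,\qquad \bar r=\frac1K\sum_kr_k,\qquad u=r-\bar r\mathbf 1,\qquad \Delta=\max_kr_k-\min_kr_k .$$

**Assumption 1.** The context tasks are uncorrelated, $R=I_K$, and are not all equally relevant, $u\ne0$.

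This assumption holds throughout, except in Corollary 1.

**Model classes.** A *linear readout* of the final state $S$ is $\langle Q(x),S\rangle$ for an arbitrary function $Q$. This covers multiple heads and output gates. We consider three nested classes.

- A *general* GLA has a state of any size and the recurrence $S_i=G(z_i)\odot S_{i-1}+U(z_i)$, with arbitrary measurable $G$ and $U$.
- A *label-linear* GLA is a general GLA in which $G$ depends only on $(x_i,c_i)$ and $U$ is affine in $y_i$. The dependence on features remains arbitrary.
- A *context-gated* GLA with $m$ gates has $S_i\in\mathbb R^{m\times d}$, $U(z_i)=y_i\mathbf 1_mx_i^\top$ and $G(z_i)=\phi(W_gc_i)\mathbf 1_d^\top$. It predicts $h^\top SP^\top x$. The activation $\phi:\mathbb R\to[0,1]$ is continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$.

The last class is the vector-gating construction in Theorem 6 of Li et al. (2025), which has $m\ge K+1$.

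**Benchmarks.** Let $P^\star=(MI+(\bar n+1)\Sigma)^{-1}$, and define

$$\varphi_t=x^\top P^\star X_t^\top\mathbf y_t,\qquad \mu_t=x^\top\mathbb E[\beta_{\pi(t)}\mid X_t,\mathbf y_t],\qquad \kappa=\mathbb E\varphi_t^2,\qquad \kappa_B=\mathbb E\mu_t^2 .$$

Appendix A shows that $\kappa=\bar n\operatorname{tr}(\Sigma^2P^\star)\le\kappa_B\le\operatorname{tr}\Sigma$, and that

$$\begin{aligned}\mathcal L^\star_{\rm WPGD}&=M-\kappa\|r\|^2,&\qquad \mathcal L^\star_{\rm ATT}&=\mathcal L^\star_{\rm WPGD}+\kappa\|u\|^2,\\ \mathcal L^\star_{\rm Bayes}&=M-\kappa_B\|r\|^2,& \mathcal L^\star_{\rm blind}&=\mathcal L^\star_{\rm Bayes}+\kappa_B\|u\|^2.\end{aligned}\tag{1}$$

The first row gives the optimal risks of WPGD with weights assigned by task, and of linear attention, which uses equal weights. The second gives the optimal risks of all predictors, and of those that cannot tell the delimiters apart. The two rows merge as $\bar n\to\infty$.

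## 3 What weightings survive a shuffle?

### 3.1 GLA as a forecaster

Let $\mathcal T_t=\{\pi(t),\dots,\pi(K)\}$ index the delimiters that follow the examples in slot $t$. For $w\in\mathbb R^K$, write $\bar w_t=w(\mathcal T_t)/|\mathcal T_t|$.

**Lemma 1.** *Fix all features. The final state of a label-linear GLA is affine in the labels, and the coefficient of $\mathbf y_t$ depends on $\pi$ only through $\mathcal T_t$.*

*Proof.* Unrolling the recurrence gives

$$S=\sum_iU(z_i)\odot\bigodot_{j>i}G(z_j).\tag{2}$$

For an example in slot $t$, the delimiters contribute the factor $\bigodot_{k\in\mathcal T_t}G(d_k)$. No other factor involves $\pi$. ∎

Call slot weights $\omega=(\omega_1,\dots,\omega_K)$ *predictable* if each $\omega_t$ is a function of $\pi(1),\dots,\pi(t-1)$. Every function of $\mathcal T_t$ has this property, because $\mathcal T_t$ is the complement of those indices. In effect, the layer must weigh a block before learning which task it came from.

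**Lemma 2.** *Let $\rho_K=(H_K-1)/(K-1)$. Predictable weights satisfy*

$$\mathbb E\|\omega-r_\pi\|^2=(1-\rho_K)\|u\|^2+\sum_t\mathbb E(\omega_t-\bar r_t)^2 .$$

### 3.2 The harmonic law

**Theorem 1 (Harmonic law).** *Let $\mathcal L^\star_{\rm shuf}$ be the infimum of the risk over context-gated GLA with $m$ gates. For every $m\ge K+1$,*

$$\mathcal L^\star_{\rm ATT}-\mathcal L^\star_{\rm shuf}=\frac{H_K-1}{K-1}\,\big(\mathcal L^\star_{\rm ATT}-\mathcal L^\star_{\rm WPGD}\big).$$

*The infimum is approached with the preconditioner $P^\star$ and the weights $\omega_t=\bar r_t$.*

The factor does not depend on $d$, $\bar n$, $\Sigma$, $\sigma$ or $r$. It is $0.5$ for two tasks, about $0.21$ for ten, and about $0.04$ for a hundred. The proofs for this section are in Appendix B.

**Corollary 1 (Correlated tasks).** *Let $\Sigma=I$, and let $R$ and $r$ be arbitrary. Let $\chi$ be the condition number of $R_+=\bar nR+(d+\sigma^2+1)I$. Whenever the denominator is nonzero,*

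$$\frac{\rho_K}{\chi}\le\frac{\mathcal L^\star_{\rm ATT}-\mathcal L^\star_{\rm shuf}}{\mathcal L^\star_{\rm ATT}-\mathcal L^\star_{\rm WPGD}}\le\chi\rho_K .$$

We have $\chi\le1+K\bar n/d$. Hence the ratio is $\Theta(\log K/K)$ for every correlation structure when the prompt has $O(d)$ examples.

For a fixed order, Li et al. (2025, Theorem 5) identify scalar gating with WPGD restricted to nonnegative nondecreasing block weights. This restriction has the same average cost as ours.

**Corollary 2 (Scalar gating).** *Suppose all $r_k\ge0$. Optimize the preconditioner and nonnegative nondecreasing block weights separately for each order $\pi$. The average of the optimal risks equals $\mathcal L^\star_{\rm shuf}$.*

Thus arbitrarily many gates facing an unknown order are worth exactly one gate retrained for each order.

### 3.3 Arbitrary gates

A general layer can let delimiters write to the state and let gates read the data. The harmonic bound persists.

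**Theorem 2.** *Every general GLA with a linear readout $f$ satisfies*

$$\mathcal L^\star_{\rm blind}-\mathcal L(f)\le\rho_K\big(\mathcal L^\star_{\rm blind}-\mathcal L^\star_{\rm Bayes}\big).$$

Theorem 1 with $\bar n\to\infty$ shows that the constant cannot be improved.

## 4 GLA with recurring tasks

One might expect weighting errors to average out when each task appears many times. Consider a prompt of $T$ blocks whose tasks are drawn independently and uniformly from $[K]$. Each block has $\bar n$ fresh examples and ends with the delimiter of its task.

Let $\mathcal L_\infty=M-\|r\|^2\operatorname{tr}\Sigma$ be the optimal risk when $\beta_1,\dots,\beta_K$ are known. By the law of large numbers, WPGD with $P=\Sigma^{-1}$ and weight $Kr_k/(T\bar n)$ on task $k$ approaches $\mathcal L_\infty$ as $T\to\infty$. Equal weights $K\bar r/(T\bar n)$ approach $\mathcal L_\infty+\|u\|^2\operatorname{tr}\Sigma$.

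**Theorem 3 (Inconsistency).** *For all $T$ and $\bar n$, every label-linear GLA with a linear readout satisfies*

$$\frac{\mathcal L(f)-\mathcal L_\infty}{\|u\|^2\operatorname{tr}\Sigma}\ \ge\ \frac1{\Gamma_K}\ \ge\ \frac{K-1}{K+\ln K},\qquad \Gamma_K=\frac K{K-1}+\frac{(K-2)\ln K}{(K-1)^2}.$$

*Conversely, the infimum of the left side over $T$, $\bar n$ and context-gated GLA is at most $1-\max\{1,H_K-4\}/K$.*

Both bounds equal $1/2$ when $K=2$, and both are $1-(\ln K+O(1))/K$ in general. To first order, unlimited repetition leaves the harmonic law unchanged. The proof is in Appendix C.

## 5 GLA with nonlinear readouts

### 5.1 A lower bound on the state

In practice the layer is followed by normalization and an MLP. Such a decoder could infer the order and then recombine the channels to suit it, so the effective weights need not be predictable. We allow any decoder, and we give it the order and all features for free.

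**Theorem 4 (Arbitrary readouts).** *Let $1\le m\le K$ and consider a label-linear GLA. Let $f$ be any measurable function of $\pi$, of all features, and of either*

*(a) $m$ linear readouts of a state of any size, or*

*(b) the whole state, when it has at most $md$ entries.*

*Then*

$$\mathcal L^\star_{\rm blind}-\mathcal L(f)\le\frac34\,d\,\|\Sigma\|\,\Delta^2\,m\log_2\frac{4K}m .$$

*Conversely, if $m$ divides $K$, predictors of type (a) approach the risk*

$$\mathcal L^\star_{\rm ATT}-\frac{mH_{K/m}-1}{K-1}\big(\mathcal L^\star_{\rm ATT}-\mathcal L^\star_{\rm WPGD}\big).$$

*Proof sketch.* Given the features, the problem is Gaussian. The best decoder projects the optimal weights onto a subspace that depends on $\pi$, and this dependence is the difficulty. We split $u_\pi$ into differences of moving averages at dyadic scales. At scale $2^j$, we condition on the sets $\mathcal T_t$ along one residue class modulo $2^j$. This fixes the corresponding rows of the measurement matrix and leaves the differences independent and centered. Each scale then contributes $O(m)$. The contributions are reverse martingale differences, so their squared norms add. Appendix D gives the full proof. ∎

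**Corollary 3.** *Let $\Sigma=I$ and $\bar n\ge d+\sigma^2+1$. Suppose half of the $r_k$ equal $0$ and half equal $\Delta$. Every predictor in Theorem 4 satisfies*

$$\frac{\mathcal L^\star_{\rm blind}-\mathcal L(f)}{\mathcal L^\star_{\rm blind}-\mathcal L^\star_{\rm Bayes}}\le\frac{6m}K\log_2\frac{4K}m .$$

*In particular, keeping any fixed positive fraction as $K\to\infty$ requires $\Omega(Kd)$ state entries.*

This follows from $\|u\|^2=K\Delta^2/4$ and $\kappa_B\ge\kappa\ge d/2$. For large $\bar n$, the converse in Theorem 4 matches case (a) up to a constant factor.

**Remark 1.** A state of $Kd$ entries suffices for such a decoder to attain $\mathcal L^\star_{\rm WPGD}$. Let gate $j$ equal $1$ on examples and the query, and $a_j$ on every delimiter, for distinct $a_1,\dots,a_K\in(0,1)$. Inverting a Vandermonde matrix then recovers every $X_t^\top\mathbf y_t$. Corollary 3 says that, up to a constant factor, GLA cannot do better than storing the blocks separately.

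**Remark 2.** Some restriction on the use of labels is necessary in Theorem 4. With gate $1/b$ and base-$b$ digits as writes, one real number can store a whole quantized prompt.

### 5.2 Position-dependent gates

The tokens in Definition 1 carry no positional encoding. Supplying one to the gates helps little, unless the layer is very wide or its head is very large.

**Theorem 5.** *Take a context-gated GLA with $m$ gates and $P=P^\star$. Allow each gate value to be any $[0,1]$-valued function of the position and of the delimiters read so far. Allow $h$ to be any function of $\pi$ with $\|h\|_\infty\le B\Delta$, where $B\ge1$. Then, for an absolute constant $C$,*

$$\mathcal L^\star_{\rm ATT}-\mathcal L(f)\le\kappa\big(\rho_K\|u\|^2+C\Delta^2m\ln(mBK)\big).$$

## 6 Restoring optimal weighting

**Theorem 6.** *Fix $P$, task weights $w\in\mathbb R^K$ and $T\ge1$. Each model below approximates WPGD with these task weights arbitrarily well in $L^2$, simultaneously for all sequences of at most $T$ blocks.*

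1. *A context-gated GLA with two gates, if each block of task $k$ is also preceded by an opening delimiter $d_k'$ and all contextual vectors are linearly independent.*
2. *One layer with a $2\times d$ state, in which $d_k$ acts by a delta-rule transition $I-e_ke_k^\top$ for a unit vector $e_k\in\mathbb R^2$.*
3. *Two scalar-gated layers with a residual connection.*

*In particular, each approaches $\mathcal L^\star_{\rm WPGD}$ on shuffled prompts.*

The proof is in Appendix E. Part 2 and Corollary 3 separate delta-rule transitions from gating by a factor of order $K$ in state size, even when only the gated model has a nonlinear readout.

Part 1 needs both delimiters. With opening delimiters alone, the weight of slot $t$ is a function of $\mathcal T_{t+1}$, and Lemma 2 applies with time reversed.

## 7 Related work

**Theory of in-context learning.** Linear attention implements gradient descent and its preconditioned form (von Oswald et al., 2023; Ahn et al., 2023). We take the WPGD view, the correlated task model and the delimiters from Li et al. (2025). Jiang et al. (2025) analyze Mamba trained on single-task prompts. Qin et al. (2026) show that gating helps under autoregressive task drift, where position determines relevance. Li, Ding & Hu (2026) study forgetting and task order in in-context continual learning. Our setting separates relevance from position and optimizes over the gates.

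**Limits of diagonal recurrences.** The closest structural result is due to Muca Cirone et al. (2024). They show that a diagonal selective layer filters its input through increments of the gating path only, and that stacking restores expressivity. Lemma 1 and part 3 of Theorem 6 are discrete instances of these ideas. Their work does not give risk bounds. State-tracking limitations (Merrill et al., 2024; Shakerinava et al., 2026) concern exact computation at bounded precision. Arda et al. (2026) prove precision-free state lower bounds for content addressing. Their model class includes delta-rule transitions, so they separate recurrence from attention. Theorem 4 concerns a problem that a small non-commuting recurrence solves.

**Probabilistic tools.** Lemma 2 is a squared-loss analogue of card guessing with feedback (Diaconis & Graham, 1981). Corollary 2 uses an identity of Soloff et al. (2019), which rests on Sparre Andersen's theorem. The certificate for Theorem 3 adapts unbiased estimation under inverse sampling (Girshick et al., 1946). Theorem 4 requires a self-normalized bound with no regularization term, unlike that of Abbasi-Yadkori et al. (2011). Chen et al. (2026) show that no nontrivial such bound holds for general predictable covariates in dimension two or more, and they obtain one under a smoothness condition. Lemma 5 uses a different condition: the covariates depend on the past only as a set.

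## 8 Discussion

One GLA layer can assign any weights to the slots of a prompt, but it has little ability to make those weights follow the tasks. Our results concern optimal population risk. We have not studied training or run experiments. Three questions remain open:

1. Is the logarithm in Theorem 4 necessary in case (b)? Our matching construction uses few readouts but many gates.
2. What is the exact constant in Theorem 3 for $K\ge3$?
3. How do the bounds change with short convolutions that cross block boundaries, which our model classes exclude?

## A Preliminaries

We use the following standard fact. The mean of $s$ draws without replacement from $n\ge2$ numbers with population variance $\nu$ has variance

$$\frac{\nu\,(n-s)}{s\,(n-1)}.\tag{3}$$

**Lemma 3 (Risk identities).** *Let $f^\star=\sum_tr_{\pi(t)}\mu_t$.*

*(a) Every predictor satisfies $\mathcal L(f)=M-\kappa_B\|r\|^2+\mathbb E(f-f^\star)^2$.*

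*(b) If $\omega$ is a function of $\pi$, then $\mathcal L(\sum_t\omega_t\varphi_t)=M-\kappa\|r\|^2+\kappa\,\mathbb E\|\omega-r_\pi\|^2$.*

*(c) Consider WPGD with sample weights that depend only on $\pi$. Averaging the weights within each slot does not increase the risk. Neither does then replacing $P$ by a suitable multiple of $P^\star$.*

*Proof.* Since $R=I$, the vectors $\beta_{\pi(t)}$ are i.i.d. and independent of $\pi$. So are the blocks $(X_t,\mathbf y_t)$. Moreover,

$$\beta=\sum_tr_{\pi(t)}\beta_{\pi(t)}+\beta_0,$$

where $\beta_0$ is centered and independent of the prompt. Hence $f^\star$ is the conditional mean of $y$ given the prompt. Given $x$, the $\mu_t$ are independent and centered, so $\mathbb E(f^\star)^2=\kappa_B\|r\|^2$. This proves (a).

Put $b_t=X_t^\top\mathbf y_t$. Gaussian fourth moments give

$$\mathbb E[\beta_{\pi(t)}b_t^\top]=\bar n\Sigma,\qquad \mathbb E[b_tb_t^\top]=\bar n\Sigma\big(MI+(\bar n+1)\Sigma\big).$$

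Thus $\varphi_t$ is the $L^2$ projection of $x^\top\beta_{\pi(t)}$ onto $\{x^\top Pb_t:P\in\mathbb R^{d\times d}\}$. It follows that $\kappa=\bar n\operatorname{tr}(\Sigma^2P^\star)\le\kappa_B\le\operatorname{tr}\Sigma$.

For $\psi_t=x^\top Pb_t$, set $a=\mathbb E[\psi_t\varphi_t]$. Then

$$\mathcal L\Big(\sum_t\omega_t\psi_t\Big)=M-2a\,\mathbb E\langle\omega,r_\pi\rangle+\mathbb E\psi_1^2\;\mathbb E\|\omega\|^2 .$$

Taking $P=P^\star$ gives (b). Since $\mathbb E\psi_1^2\ge a^2/\kappa$, replacing $P$ by $(a/\kappa)P^\star$ cannot increase the risk. Finally, the risk is convex in the sample weights and invariant under permuting them within a slot. This justifies the averaging in (c). ∎

The identities (1) follow. For the last one, note that the best delimiter-blind predictor is $\bar r\sum_t\mu_t$.

**Lemma 4 (Realizable weights).** *Fix $w\in\mathbb R^K$. For a block followed by a multiset $\mathcal T$ of $s\le T$ delimiters, the following weights are limits of context-gated GLA weights:*

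*(a) $w(\mathcal T)/s$, using at most $T+1$ gates;*

*(b) $\alpha(s)+\alpha'(s)\,w(\mathcal T)$ for arbitrary functions $\alpha,\alpha'$, using $2T$ gates that do not depend on $\alpha,\alpha'$.*

*Proof.* By linear independence of the $\bar c_k$, any assignment of gate values in $(0,1)$ to the token types is attainable. Values in $[0,1]$ are limits of these. Set all gates to $1$ on examples and on the query.

For a node $a\in(0,1)$, use two gates with values $ae^{\varepsilon w_k}$ and $a$ on $d_k$. The second produces the weight $a^s$. Their difference divided by $\varepsilon$ tends to $a^sw(\mathcal T)$ as $\varepsilon\to0$.

With $T$ distinct nodes, the functions $s\mapsto a^s$ span all functions on $[T]$. This gives (b). For (a), Gauss–Legendre quadrature on $[0,1]$ has $\lceil T/2\rceil$ interior nodes $a_j$ and weights $\lambda_j$ such that

$$\sum_j\lambda_ja_j^{s-1}=\int_0^1a^{s-1}\,da=\frac1s\qquad\text{for all }s\in[T].$$

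This uses $2\lceil T/2\rceil\le T+1$ gates. ∎

## B The harmonic law

### B.1 Proof of Lemma 2 and Theorem 1

Given $\pi(1),\dots,\pi(t-1)$, the index $\pi(t)$ is uniform on $\mathcal T_t$. Hence

$$\mathbb E(\omega_t-r_{\pi(t)})^2=\mathbb E(\omega_t-\bar r_t)^2+\mathbb Eu_{\pi(t)}^2-\mathbb E\bar u_t^2 .$$

By (3),

$$\sum_t\mathbb E\bar u_t^2=\frac{\|u\|^2}K\sum_{s=1}^K\frac{K-s}{s(K-1)}=\rho_K\|u\|^2.\tag{4}$$

Summing over $t$ proves Lemma 2. This argument holds for any vector in place of $r$.

A context-gated GLA computes WPGD. By Lemma 1, its sample weights in slot $t$ are functions of $\mathcal T_t$. The reductions in Lemma 3(c) preserve this property. Lemmas 3(b) and 2 therefore give

$$\mathcal L(f)\ge\mathcal L^\star_{\rm WPGD}+(1-\rho_K)\kappa\|u\|^2 .$$

Equality holds for $P=P^\star$ and $\omega_t=\bar r_t$. These weights are a limit of realizable weights by Lemma 4(a). Comparing with (1) completes the proof. ∎

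### B.2 Proof of Corollary 1

Averaging within slots remains valid for any $R$. Let $w_k$ be the resulting weight of task $k$, so that $w_{\pi(t)}=\omega_t$. Index $b_k=X_k^\top\mathbf y_k$ by task. Then $\mathbb E[\beta b_k^\top]=\bar nr_kI$ and $\mathbb E[b_kb_l^\top]=\bar n(R_+)_{kl}I$, so

$$\mathcal L=M-\bar n\,\mathbb E\big[2\operatorname{tr}(P)\,w^\top r-\|P\|_F^2\,w^\top R_+w\big].$$

Replacing $P$ by $(\operatorname{tr}P/d)I$ does not increase this. After rescaling $w$, we may take $P=I$.

The best constant weight is $\alpha=\mathbf 1^\top r/\mathbf 1^\top R_+\mathbf 1$, and $e=r-\alpha R_+\mathbf 1$ has zero sum. With $w'=w-\alpha\mathbf 1$,

$$\mathcal L^\star_{\rm ATT}-\mathcal L=\bar nd\;\mathbb E\big[2e^\top w'-w'^\top R_+w'\big].$$

Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $R_+$. The unconstrained maximum of the expectation is $e^\top R_+^{-1}e$. It lies between $\|e\|^2/\lambda_{\max}$ and $\|e\|^2/\lambda_{\min}$.

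If $R_+$ is replaced by $\lambda I$, Lemma 2 applied to $e/\lambda$ shows that the maximum over predictable weights is $\rho_K\|e\|^2/\lambda$. It is attained at $\omega_t=\alpha+\bar e_t/\lambda$, which Lemma 4(a) covers. So the supremum over context-gated GLA lies between $\rho_K\|e\|^2/\lambda_{\max}$ and $\rho_K\|e\|^2/\lambda_{\min}$. Dividing gives the claim. ∎

### B.3 Proof of Corollary 2

Let $\operatorname{iso}$ denote projection onto the cone of nondecreasing vectors. Since $r\ge0$, we have $\operatorname{iso}(r_\pi)\ge0$, and nonpositive weights are no better than zero weights. By Lemma 3, whose proof also applies to a fixed order, the optimal risk for the order $\pi$ is $M-\kappa\|\operatorname{iso}(r_\pi)\|^2$.

Soloff et al. (2019, Corollary 3.1 of the arXiv version) prove that every square-integrable exchangeable vector $Z\in\mathbb R^K$ satisfies

$$\mathbb E\|\operatorname{iso}(Z)\|^2=\sum_{s=1}^K\mathbb E\Big(\frac{Z_1+\dots+Z_s}s\Big)^2 .$$

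For $Z=r_\pi$, this equals $K\bar r^2+\rho_K\|u\|^2$ by (4). Now apply Theorem 1. ∎

### B.4 Proof of Theorem 2

We may assume $\mathbb Ef^2<\infty$. Let $f_\pi$ be the prediction for the order $\pi$, viewed as a function of $x$ and the slot data $(X_t,\mathbf y_t)_{t\le K}$. The law of these arguments does not depend on $\pi$. Define

$$\omega_t(\pi)=\mathbb E[f_\pi\mu_t]/\kappa_B .$$

Suppose $\pi$ and $\pi'$ agree on $1,\dots,t-1$. In (2), each term written before the $t$-th delimiter is the same under both orders, because gates commute. The remaining terms do not involve $(X_t,\mathbf y_t)$. Hence $f_\pi-f_{\pi'}$ does not depend on $(X_t,\mathbf y_t)$. It is therefore orthogonal to $\mu_t$, which is centered given $x$ and the other slots. This shows that $\omega$ is predictable.

The $\mu_t$ are orthogonal with squared norm $\kappa_B$. Bessel's inequality and Lemma 2 give

$$\mathbb E(f-f^\star)^2\ge\kappa_B\,\mathbb E\|\omega-r_\pi\|^2\ge(1-\rho_K)\kappa_B\|u\|^2 .$$

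Lemma 3(a) and (1) complete the proof. ∎

## C Proof of Theorem 3

Number the blocks backwards from the query. Let $\tau_s$ be the task of block $s$, and let $\mathcal N_s$ be the multiset $\{\tau_1,\dots,\tau_s\}$. In Steps 1–3 we condition on all features.

**Step 1: Reduction.** As in Lemma 1,

$$f=f_0+\sum_{s\le T}a_s(\mathcal N_s)^\top\mathbf y_s,$$

where $f_0$ does not involve the labels. The coefficient of $\beta_k$ in $f$ is

$$p_k=\sum_{s\le T}\mathbf 1\{\tau_s=k\}\,X_s^\top a_s(\mathcal N_s).$$

The tasks $\beta_0,\dots,\beta_K$ and the noise variables are independent and centered. Hence the conditional risk is at least

$$\sigma^2+(1-\|r\|^2)\|x\|^2+\mathbb E\sum_k\|r_kx-p_k\|^2.\tag{5}$$

**Step 2: A certificate.** Extend $(\tau_s)$ to an infinite i.i.d. sequence, and let $\nu_k=\min\{s:\tau_s=k\}$. If $\nu_k=1$, set $\hat u_k=u_k$. Otherwise, let $\hat u_k$ be the mean of $u_{\tau_1},\dots,u_{\tau_{\nu_k-1}}$. Put $W_k=u_k-\hat u_k$.

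Condition on $\mathcal N_s$, on $\tau_s=k$, and on the value of $\nu_k\le s$. If $\nu_k=1$, then $\hat u_k=u_{\tau_1}$. Otherwise the first $\nu_k-1$ indices are conditionally exchangeable, so $\hat u_k$ and $u_{\tau_1}$ have the same conditional mean. Thus

$$\mathbb E[W_{\tau_s}\mid\mathcal N_s]=\mathbb E[u_{\tau_s}-u_{\tau_1}\mid\mathcal N_s]=0 .$$

Summing over $s$ gives $\mathbb E\sum_kW_kp_k=0$.

**Step 3: Its moments.** We have $W_k=0$ if $\nu_k=1$. For $j\ge1$, the event $\nu_k=j+1$ has probability $K^{-1}(1-1/K)^j$. On this event, the first $j$ indices are i.i.d. uniform on $[K]\setminus\{k\}$. So $W_k$ has conditional mean $Ku_k/(K-1)$ and conditional variance $s_k^2/j$, where

$$s_k^2=\frac{\|u\|^2-u_k^2}{K-1}-\frac{u_k^2}{(K-1)^2}.$$

Summing over $j$,

$$\mathbb EW_k=u_k,\qquad \mathbb EW_k^2=\frac K{K-1}u_k^2+\frac{\ln K}Ks_k^2 .$$

Since $\sum_ks_k^2=K(K-2)\|u\|^2/(K-1)^2$, we get $\mathbb E\|W\|^2=\Gamma_K\|u\|^2$.

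By Step 2, $\mathbb E\sum_kW_k(r_kx-p_k)=\|u\|^2x$. Cauchy–Schwarz now yields

$$\mathbb E\sum_k\|r_kx-p_k\|^2\ge\frac{\|u\|^2\|x\|^2}{\Gamma_K}.$$

Substitute this in (5) and average over the features. The second inequality in the theorem follows from $\Gamma_K\le(K+\ln K)/(K-1)$.

**Step 4: The converse.** Put $m_s=u(\mathcal N_s)/s$ and $\nu=\|u\|^2/K$, and fix $L\ge1$. By Lemma 4(b), we may use $P^\star$ with the weights

$$\omega_s=K\bar r/T+\mathbf 1\{s\le L\}\,m_s .$$

Let $\bar n\to\infty$, so that $\varphi_s\to x^\top\beta_{\tau_s}$ in $L^2$. Then let $T\to\infty$, so that the constant term gives each task total weight $\bar r$. The excess risk divided by $\operatorname{tr}\Sigma$ tends to

$$\mathbb E\sum_k\Big(u_k-\sum_{s\le L}\mathbf 1\{\tau_s=k\}m_s\Big)^2=\|u\|^2-\nu H_L+\frac{2\nu}K\sum_{s<s'\le L}\frac{s+1}{ss'} .$$

Here we used $\mathbb E[u_{\tau_s}m_s]=\mathbb Em_s^2=\nu/s$ and $\mathbb E[m_sm_{s'}\mid\tau_s=\tau_{s'}]=\nu(s+1)/(ss')$. The last term vanishes for $L=1$ and is at most $4\nu$ for $L=K$. ∎

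## D Nonlinear readouts

### D.1 A projection inequality

**Lemma 5.** *For $t\in[K]$, let $A_t$ be any map from subsets of $[K]$ to $\mathbb R^{\bar n\times N}$. Let $C_t\in\mathbb R^{\bar n\times q}$ be fixed, with $\|C_t\|\le a$ and $\|C_t\|_F\le b$. Let $A$ and $V$ be the vertical stacks of $A_t(\mathcal T_t)$ and of $u_{\pi(t)}C_t$. Let $\Pi$ be the orthogonal projector onto the column space of $A$. For every integer $0\le J\le\log_2K$,*

$$\mathbb E\|\Pi V\|_F^2\le\frac{\Delta^2}4\Big[a^2N(J+2)+b^2\big(K2^{-J}+J\big)\Big].$$

*Proof.* **Step 1: Scales.** Let $I_{t,j}=\{t,\dots,\min(t+2^j-1,K)\}$, and let $u_{t,j}$ be the mean of $u_{\pi(i)}$ over $i\in I_{t,j}$. With $\delta_{t,j}=u_{t,j-1}-u_{t,j}$,

$$u_{\pi(t)}=\sum_{j=1}^J\delta_{t,j}+u_{t,J}.\tag{6}$$

Let $\mathcal F_{t,j}$ be the $\sigma$-field generated by the sets $\mathcal T_s$ with $s\equiv t\pmod{2^j}$. These fields decrease in $j$.

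Conditioning on $\mathcal F_{t,j}$ fixes the set of tasks in each of the disjoint windows $I_{s,j}$, $s\equiv t$. The orders inside these windows remain independent and uniform. Hence the variables $\delta_{s,j}$, $s\equiv t$, are conditionally independent and centered.

If $|I_{s,j}|\le2^{j-1}$, then $\delta_{s,j}=0$. Otherwise apply (3) with $2^{j-1}$ draws from a population of size at most $2^j$ and variance at most $\Delta^2/4$. In both cases,

$$\mathbb E[\delta_{s,j}^2\mid\mathcal F_{t,j}]\le\frac{\Delta^2}{4(2^j-1)}.\tag{7}$$

**Step 2: Projecting within residue classes.** For a residue class $\mathcal C\subset[K]$ modulo $2^j$, let $A_{\mathcal C}$ consist of the blocks of $A$ indexed by $\mathcal C$. Let $\Pi_{\mathcal C}$ project onto its column space. This projector has rank at most $N$ and is $\mathcal F_{t,j}$-measurable for $t\in\mathcal C$.

For $1\le j\le J$, define $Y^{(j)}$ class by class:

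$$Y^{(j)}_{\mathcal C}=\Pi_{\mathcal C}\,(\delta_{s,j}C_s)_{s\in\mathcal C}.$$

Let $Y^{(J+1)}$ be the stack of $u_{t,J}C_t$. Since $A_{\mathcal C}^\top\Pi_{\mathcal C}=A_{\mathcal C}^\top$, equation (6) gives $A^\top V=A^\top\sum_jY^{(j)}$. Therefore

$$\|\Pi V\|_F=\Big\|\Pi\sum_{j=1}^{J+1}Y^{(j)}\Big\|_F\le\Big\|\sum_{j=1}^{J+1}Y^{(j)}\Big\|_F .$$

**Step 3: Orthogonality.** Fix $t$ and $j\le J$. For $s\equiv t\pmod{2^j}$, the variable $\delta_{s,j}$ is determined by $\mathcal T_s$, $\mathcal T_{s+2^{j-1}}$ and $\mathcal T_{s+2^j}$, where sets with index above $K$ are empty. So the block $Y^{(j)}_t$ is $\mathcal F_{t,j-1}$-measurable. By Step 1, it has mean zero given $\mathcal F_{t,j}$. Also, $Y_t^{(J+1)}$ is $\mathcal F_{t,J}$-measurable.

Thus $Y_t^{(j')}$ is $\mathcal F_{t,j}$-measurable whenever $j'>j$, and $\mathbb E\langle Y_t^{(j)},Y_t^{(j')}\rangle=0$. Summing over $t$,

$$\mathbb E\|\Pi V\|_F^2\le\sum_{j=1}^{J+1}\mathbb E\|Y^{(j)}\|_F^2 .$$

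**Step 4: The contribution of each scale.** By conditional independence and (7),

$$\mathbb E\|Y^{(j)}_{\mathcal C}\|_F^2=\mathbb E\sum_{s\in\mathcal C}\delta_{s,j}^2\operatorname{tr}\big(C_s^\top(\Pi_{\mathcal C})_{ss}C_s\big)\le\frac{\Delta^2a^2N}{4(2^j-1)} .$$

There are $2^j$ classes at scale $j$, and $\sum_{j=1}^J2^j/(2^j-1)\le J+2$.

For the last term, (3) gives $\mathbb Eu_{t,J}^2\le\Delta^2/(4|I_{t,J}|)$, and

$$\sum_t\frac1{|I_{t,J}|}=K2^{-J}-1+H_{2^J}\le K2^{-J}+J .$$

Adding these bounds proves the lemma. ∎

### D.2 Proof of Theorem 4

Condition on $\pi$ and the features. Let $\Lambda_t=X_tX_t^\top+\sigma^2I$, and write $\mathbf y_t=\Lambda_t^{1/2}\eta_t$, where $\eta=(\eta_t)_t$ is standard Gaussian. Then $\mu_t=\langle B_tx,\eta_t\rangle$, where $B_t=(\Lambda_t^\dagger)^{1/2}X_t$ satisfies $\|B_t\|\le1$.

By Lemma 1, the decoder observes $A^\top\eta$ up to a known offset, with $A$ of the form in Lemma 5. In case (b), we give it the state just before the query. Together with $x$, this determines the final state, and it makes $A$ independent of $x$.

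Set $C_t=B_tx$ in case (a) and $C_t=B_t\Sigma^{1/2}$ in case (b). Append the stack of the $C_t$ to the columns of $A$, which can only help the decoder. The parameters of Lemma 5 are then:

- in case (a), $N=m+1$ and $a^2=b^2=\|x\|^2$;
- in case (b), $N=(m+1)d$, $a^2=\|\Sigma\|$ and $b^2=\operatorname{tr}\Sigma$.

We have $f^\star=\langle g,\eta\rangle$ with $g=(r_{\pi(t)}B_tx)_t$. By Gaussian conditioning, every function of $A^\top\eta$ has mean squared error at least $\|(I-\Pi)g\|^2$ for $f^\star$.

Now average over $x$, the other features and $\pi$. The appended columns remove the part of $g$ proportional to $\bar r$, so

$$\mathbb E(f-f^\star)^2\ge\mathbb E\|(I-\Pi)V\|_F^2=\kappa_B\|u\|^2-\mathbb E\|\Pi V\|_F^2 .$$

By Lemma 3(a) and (1), $\mathcal L^\star_{\rm blind}-\mathcal L(f)\le\mathbb E\|\Pi V\|_F^2$.

The features are independent of $\pi$, so Lemma 5 applies conditionally on them. Take $J=\lfloor\log_2(K/m)\rfloor$, for which $K2^{-J}\le2m$. Since $\mathbb E\|x\|^2=\operatorname{tr}\Sigma\le d\|\Sigma\|$, both cases give

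$$\mathbb E\|\Pi V\|_F^2\le\frac{\Delta^2d\|\Sigma\|}4\big[(m+1)(J+2)+2m+J\big]\le\frac34\,d\,\|\Sigma\|\,\Delta^2m(J+2).$$

This proves the bound.

For the converse, split the slots into $m$ consecutive groups of size $\ell=K/m$. Let $n_t$ count the slots from $t$ to the end of its group. By Lemma 4(b), one layer approximates the $m$ readouts

$$o_0=\sum_t\frac{r(\mathcal T_t)}{n_t}\varphi_t,\qquad o_i=\sum_{t\in\text{group }i}\frac{\varphi_t}{n_t}\quad(1\le i<m).$$

Let the decoder return $o_0-\sum_{i=1}^{m-1}r(\mathcal T_{i\ell+1})\,o_i$. Its weight $\omega_t$ is the mean of $r_\pi$ over those $n_t$ slots. This is the conditional mean of $r_{\pi(t)}$ given the set of tasks in them. By (3),

$$\|u\|^2-\mathbb E\|\omega-r_\pi\|^2=\frac{m\|u\|^2}K\sum_{s=1}^{\ell}\frac{K-s}{s(K-1)}=\frac{mH_{K/m}-1}{K-1}\|u\|^2 .$$

Lemma 3(b) completes the proof. ∎

### D.3 Proof of Theorem 5

After averaging within slots by Lemma 3(c), the weights have the form

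$$\omega_t=\sum_{c=1}^mh_c\,b_{c,t}\prod_{j\ge t}g_{c,j}.$$

Here $b_{c,t}\in[0,1]$ is the average gate product inside slot $t$, and it is predictable. The factor $g_{c,j}\in[0,1]$ is the product of gate values from the $j$-th delimiter up to, but excluding, the next one. It is a function of $\pi(1),\dots,\pi(j)$.

By Lemma 3(b), it suffices to bound $\mathbb E\|\omega-r_\pi\|^2$ from below. By homogeneity, take $\Delta=1$. Put $\varepsilon=1/(mBK)$.

First replace each $g_{c,j}$ by $\max(g_{c,j},\varepsilon)$. This changes each product by at most $\varepsilon$, and hence $\omega_t$ by at most $1/K$. The new weights are

$$\sum_c\theta_c\,\frac{b_{c,t}}{\prod_{j<t}g_{c,j}},\qquad \theta_c=h_c\prod_{j\le K}g_{c,j}.$$

For each fixed $\theta$, this expression is predictable.

If $|h_c|<B\varepsilon$, replace $\theta_c$ by $0$. Otherwise $B\varepsilon^{K+1}\le|\theta_c|\le B$, and we round $\theta_c$ toward zero to a number $\pm B(1-\varepsilon)^i$ with $i$ a nonnegative integer. This changes each weight by at most another $1/K$ and leaves $(mBK)^{O(1)}$ possible values for each $\theta_c$. So $\omega$ is always within $2/K$, coordinatewise, of one of $N=(mBK)^{O(m)}$ fixed predictable sequences.

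Clip these sequences to $[\min_kr_k,\max_kr_k]$. For every $\pi$, the best of them has squared loss at most $\|\omega-r_\pi\|^2+4$. For squared loss on an interval of length one, exponential weighting of $N$ experts has regret at most $2\ln N$ on every sequence (Cesa-Bianchi & Lugosi, 2006, §3.3). Its forecasts are predictable, so Lemma 2 gives

$$(1-\rho_K)\|u\|^2\le\mathbb E\|\omega-r_\pi\|^2+4+2\ln N .$$

Lemma 3(b) and (1) complete the proof. ∎

## E Proof of Theorem 6

In each construction, the block weights converge to the desired ones as $\varepsilon\to0$. There are finitely many block sequences, so the convergence is uniform and implies $L^2$ convergence. Gate values are realized as in Lemma 4 and equal $1$ on examples and on the query.

**Construction 1.** Fix $\lambda>\max_k|w_k|$. The first gate equals $e^{-\varepsilon(\lambda-w_k)}$ on $d_k$ and $e^{-\varepsilon(\lambda+w_k)}$ on $d_k'$. The second equals $e^{-\varepsilon\lambda}$ on every delimiter. Take $h=(1,-1)/\varepsilon$.

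Consider a block of task $k$ followed by $s$ delimiters. Each later block contributes both of its delimiters, so its $w$-terms cancel. The weight of the block is therefore

$$e^{-\varepsilon\lambda s}\,\frac{e^{\varepsilon w_k}-1}{\varepsilon}\longrightarrow w_k .$$

**Construction 2.** Let the state have rows $S^{(1)}$ and $S^{(2)}$, and let each example add $y_ix_i^\top$ to $S^{(1)}$. Take $e_k=(\cos\varepsilon w_k,\,-\sin\varepsilon w_k)$. In the coordinates $(S^{(1)},S^{(2)}/\varepsilon)$, the transition $I-e_ke_k^\top$ converges to

$$\begin{pmatrix}0&0\\w_k&1\end{pmatrix}.$$

This adds $w_k$ times the current block sum to the second coordinate and clears the first. Predict $S^{(2)}P^\top x/\varepsilon$.

**Construction 3.** In the first layer, use the value $(x_i,0,0)$, the scalar key $y_i$, and the gate $\varepsilon$ on delimiters. Let the scalar query be the linear function of $c_i$ that equals $0$ at $\bar c_0$ and $w_k/\varepsilon$ at $\bar c_k$.

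After the residual connection, the examples and the query are unchanged. The feature coordinates of a delimiter $d_k$ closing block $t$ now hold $w_kX_t^\top\mathbf y_t+O(\varepsilon)$.

The second layer has gate $1$. Its key is the feature part of the token, and its query is $P^\top x$. Its value is the linear function of $c_i$ that equals $0$ at $\bar c_0$ and $1$ at every other $\bar c_k$. Its output converges to the WPGD prediction. ∎
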